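# How Far Steffensen-Type Convergence Theory Extends: Threshold One, at an Exponential Cost under Hilding's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence results for Steffensen-type methods on nondifferentiable equations assume that the divided differences lie within a relative distance $\delta$ of an operator $P$ that the method does not know. From this information alone, the analysis of Behl, Argyros and Alansari requires $\delta<1/3$. We give a method with one frozen divided difference and finite memory that converges linearly for every $\delta<1$ in every Banach space, provided the domain contains an explicit ball. The threshold and the radius of the ball are optimal. The proof uses only Hilding's inequality, which amounts to letting $P$ depend on the pair of points. Under that inequality we determine the worst-case cost over Banach spaces of reducing the preconditioned residual by a factor $\varepsilon\le1/16$. As $\delta\to1$, it is $\exp(\Theta(1/(1-\delta)))\log(1/\varepsilon)$. The lower bound holds in one fixed separable space for all algorithms, including randomized and parallel ones. It is not proved for the narrower class with a single $P$. In $p$-uniformly smooth spaces, the exponent in the upper bound drops to $O((1-\delta)^{-1/p})$.

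**Keywords:** Steffensen's method; divided difference; Banach space; lower bound; Lipschitz-free space

**MSC:** 65J15; 47J25; 65Y20

## 1. Introduction

Many problems in numerical analysis lead to an equation

$$G(x)=0,\tag{1}$$

where $G:\mathbb D\subseteq\mathbb E\to\mathbb E$ and $\mathbb E$ is a real Banach space. If $G$ is not differentiable, the derivative in Newton's method can be replaced by a divided difference. This is a bounded linear operator satisfying $[x,y;G](x-y)=G(x)-G(y)$.

Behl, Argyros and Alansari [1] study the Steffensen-type methods

$$u_n=x_n+G(x_n),\quad A_n=[u_n,x_n;G],\quad y_n=x_n-A_n^{-1}G(x_n),\quad x_{n+1}=T(x_n),\tag{2}$$

where $T$ has order four on smooth problems. They compare the divided differences with an invertible operator $P$ by means of majorant functions. As in the work of Hernández and Rubio [2], the majorants need not vanish at the origin, so $G$ need not be differentiable.

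We ask how much nondifferentiability can be admitted. With constant majorants and $A=A_0$, the comparison reads

$$\|P^{-1}(A-P)\|\le\delta,\qquad \|P^{-1}([x,y;G]-P)\|\le\delta\quad(x\ne y\text{ in }\mathbb D).\tag{3}$$

The operator $P$ does not occur in (2), and we regard it as unknown. Eliminating it from (3) gives

$$\|v-h\|\le\delta(\|v\|+\|h\|),\qquad v=x-y,\quad h=A^{-1}(G(x)-G(y)).\tag{4}$$

By Lemma 1 below, (4) is exactly (3) with $P$ allowed to depend on $(x,y)$, for a suitable divided difference.

Inequality (4) is Hilding's condition [3]. For $\delta<1$ it implies invertibility of linear operators [3,4] and of globally defined nonlinear ones [5,6].

The earlier work leaves the following points open.

- $(L_1)$ From (3) alone, the majorants in [1] are $\phi_0=\psi_0=\delta$ and $\phi=\psi=2\delta$. Both the local and the semi-local analysis then need $2\delta/(1-\delta)<1$, that is, $\delta<1/3$.
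- $(L_2)$ The theorems in [3–6] concern existence. Continuation in a parameter can be made constructive by nesting contraction iterations, as Gaponenko [7] does for monotone operators. Here this takes on the order of $1/(1-\delta)$ nested loops.
- $(L_3)$ We know of no lower bound for nonlinear equations under (4). Sharp bounds exist for nonexpansive fixed-point iterations [8,9], and mild expansion is treated in [10]. However, the Lipschitz constant of $I-A^{-1}G$ can be $2\delta/(1-\delta)$, which is unbounded as $\delta\to1$. The lower bounds for general Lipschitz maps [11] grow with the dimension and do not impose (4).

Put

$$\kappa=\frac{1+\delta}{1-\delta},\qquad b=\|A^{-1}G(x_0)\|,$$

and let $U[x,r]$ denote a closed ball. We prove the following.

- $(L_1)'$ If (3), or only (4), holds with $\delta<1$ and $U[x_0,\kappa b]\subset\mathbb D$, then an explicit method converges. Neither the threshold nor the radius can be improved, even under (3).
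- $(L_2)'$ The method has a single loop and stores $O(\kappa)$ vectors. It reaches $\|A^{-1}G(x_n)\|\le\varepsilon b$ within $\lceil 2^{18\kappa+8}\ln(2/\varepsilon)\rceil$ steps, each with one evaluation of $G$.
- $(L_3)'$ Under (4), with $\delta\ge2/3$ and $\varepsilon\le1/16$, every algorithm on a certain separable Banach space needs at least $2^{\lfloor(\kappa-1)/16\rfloor-1}\log_4(1/\varepsilon)$ rounds of evaluations in the worst case.

The main result is $(L_3)'$. Its examples satisfy (4), and we do not claim that they satisfy (3) with a single $P$.

## 2. Convergence Analysis I: Upper Bound

We first relate the two conditions.

**Lemma 1.** *Let $0<\delta<1$ and let $A$ be invertible. Inequality (4) holds for a pair $x\neq y$ if and only if some divided difference $[x,y;G]$ and some invertible $P$ satisfy (3) for that pair. The divided difference can be chosen by a fixed rule from $A$, $x-y$ and $G(x)-G(y)$.*

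**Proof.** Under (3), the vector $P^{-1}Ah=P^{-1}[x,y;G]v$ lies within $\delta\|h\|$ of $h$ and within $\delta\|v\|$ of $v$. This gives (4).

Conversely, fix for every vector $z$ a functional $j_z$ of norm one with $j_z(z)=\|z\|$. Put

$$c=\frac{v-h}{\|v\|+\|h\|},\qquad Q=I+j_h(\cdot)c,\qquad Q'=I-j_v(\cdot)c.$$

Then $\|c\|\le\delta$ and $Qh=Q'v$. Hence $P=AQ^{-1}$ and $[x,y;G]=PQ'$ have the required properties. □

Write $H=A^{-1}G$ and $\Phi=I-H$. Choose weights $\alpha_1,\dots,\alpha_m>0$ with sum one, and let $q=1-4^{-m-3}$. Starting from $y_{i,0}=x_0$, define

$$\begin{aligned}
w_n&=x_n-A^{-1}\big(G(x_n)-q^nG(x_0)\big),\\
y_{i,n+1}&=y_{i,n}+4^{-i}(w_n-y_{i,n}),\qquad i=1,\dots,m,\\
x_{n+1}&=\sum_{i=1}^m\alpha_iy_{i,n+1}.
\end{aligned}\tag{5}$$

Thus $m$ averaged sequences with different time scales share each evaluation of $G$. A similar combination of time scales is used in aggregated momentum methods [12].

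Let $\theta_j=\alpha_1+\dots+\alpha_j$, with $\theta_0=0$. Assume:

- $(H_1)$ $A$ is invertible, $0<\delta<1$, and (4) holds for all $x,y\in\mathbb D$.
- $(H_2)$ $U[x_0,\kappa b]\subset\mathbb D$.
- $(H_3)$ There are $L_0,\dots,L_m\in(0,\kappa]$, with $L_m=\kappa$, such that for each $j$ and all $x,y\in\mathbb D$,
$$\|\Phi(x)-\Phi(y)\|\le L_j\|x-y-\theta_j(\Phi(x)-\Phi(y))\|,\qquad L_j\sum_{i=1}^m\alpha_i2^{-|i-j|}\le\frac13.$$

Condition (3) with $\delta<1$ implies $(H_1)$, by the Banach lemma and Lemma 1.

Condition $(H_3)$ only restricts the weights. Indeed, let $w=v-h$ and $c=v-\theta w$ with $\theta\in[0,1]$. Then (4) gives $\|w\|\le\delta(\|w\|+2\|c\|)$. Therefore

$$\|w\|\le(\kappa-1)\|v-\theta w\|,\qquad \kappa^{-1}\|v\|\le\|h\|\le\kappa\|v\|,\tag{6}$$

where the second assertion follows from the first with $\theta=0$ and $\theta=1$. Since $\sum_i2^{-|i-j|}\le3$, condition $(H_3)$ always holds for

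$$m=\lceil9\kappa\rceil,\qquad\alpha_i=1/m,\qquad L_j=\kappa.\tag{7}$$

**Theorem 1.** *Under $(H_1)$–$(H_3)$, method (5) is well defined and converges to the only solution $x^*$ of (1) in $\mathbb D$. Moreover,*

$$\{x_n\}\subset U[x_0,\kappa b],\tag{8}$$

$$\|H(x_n)-q^nH(x_0)\|\le\tfrac38bq^n,\tag{9}$$

$$\|x_n-x^*\|\le\tfrac{11}8\kappa bq^n.\tag{10}$$

**Proof.** Suppose that $x_0,\dots,x_n\in U[x_0,\kappa b]$. We prove (9) for this $n$ and show that $x_{n+1}$ lies in the ball.

For $t<0$ set $x_t=w_t=y_{i,t}=x_0$, and let $\sigma_t=q^{\max(t,0)}$. Then $w_t=\Phi(x_t)+\sigma_tH(x_0)$ for all integers $t\le n$. Define the finite number

$$C=\sup_{s<t\le n}\frac{\|w_t-w_s\|}{q^s\sqrt{t-s}}.$$

Let $z_{i,t}=w_t-y_{i,t}$ and $\lambda=4^{-i}$. The second line of (5) gives

$$z_{i,t}=\sum_{\tau\ge1}\lambda(1-\lambda)^{\tau-1}(w_t-w_{t-\tau}).$$

Since $1-q^2\le\lambda/32$, the Cauchy–Schwarz inequality yields

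$$\|z_{i,t}\|\le Cq^t\lambda^{-1/2}\Big(\frac{\lambda}{\lambda-(1-q^2)}\Big)^{1/2}\le\tfrac98Cq^t2^i\qquad(t\le n).\tag{11}$$

Fix $s<t\le n$, and let $\Delta$ denote the increment from $s$ to $t$. Put $\nu=t-s$ and $j=\min\{m,\lfloor\log_4\nu\rfloor\}$. We have

$$\Delta x-\theta_j\Delta w=-\sum_{i\le j}\alpha_i\Delta z_i+\sum_{i>j}\alpha_i\Delta y_i.$$

For $i\le j$, estimate (11) and $2^j\le\sqrt\nu$ give

$$\|\Delta z_i\|\le\tfrac94Cq^s\sqrt\nu\,2^{i-j}.$$

For $i>j$ we have $j<m$, so $\sqrt\nu<2^{j+1}$ and

$$\|\Delta y_i\|\le4^{-i}\sum_{u=s}^{t-1}\|z_{i,u}\|\le\tfrac98Cq^s\nu2^{-i}\le\tfrac94Cq^s\sqrt\nu\,2^{j-i}.$$

By $(H_3)$, it follows that $L_j\|\Delta x-\theta_j\Delta w\|\le\frac34Cq^s\sqrt\nu$. Also,

$$|\Delta\sigma|\le q^s(1-q^\nu)\le q^s\sqrt{\nu(1-q)}.$$

The first inequality in $(H_3)$ now gives

$$\begin{aligned}\|\Delta w\|&\le L_j\|\Delta x-\theta_j\Delta w\|+(1+L_j)b|\Delta\sigma|\\&\le\Big(\tfrac34C+2\kappa b\sqrt{1-q}\Big)q^s\sqrt\nu.\end{aligned}$$

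Taking the supremum, we obtain $C\le8\kappa b\sqrt{1-q}=\kappa b2^{-m}$. Then (11) and $(H_3)$ for $j=m$ imply

$$\sum_i\alpha_i\|z_{i,n}\|\le\tfrac38bq^n.$$

This proves (9), because $H(x_n)-q^nH(x_0)=-\sum_i\alpha_iz_{i,n}$. It also gives $\|x_{n+1}-x_n\|\le\frac38bq^n$. By (6) and (9),

$$\|x_{n+1}-x_0\|\le\kappa b\big(1-\tfrac58q^n\big)+\tfrac38bq^n\le\kappa b,$$

which completes the induction.

By (9), $H(x_n)\to0$. By (6), the sequence $\{x_n\}$ is Cauchy, its limit $x^*$ solves (1), no other solution lies in $\mathbb D$, and (10) holds. □

**Remark 1.** (i) With the weights (7), we have $1/(1-q)\le2^{18\kappa+8}$. Together with (9), this gives the step count in $(L_2)'$.

(ii) Local convergence follows as well. If $G(x^*)=0$ and $U[x^*,s]\subset\mathbb D$, then (6) shows that $(H_2)$ holds whenever $\|x_0-x^*\|\le s/(1+\kappa^2)$.

## 3. Convergence Analysis II: Lower Bound

An *algorithm* is given the space, $\delta$, $A$, $x_0$ and $G(x_0)$, and works in rounds. In each round it selects finitely many points and receives the values of $G$ there. It also receives, as whole operators, the divided differences of Lemma 1 at all pairs of distinct points evaluated so far.

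The selection rule is arbitrary and may be randomized. We require only that, for each $G$, the selected tuples are Borel random variables. The output counts as a selected point.

Let $(\mathbb U,d)$ be the Urysohn space, which is complete and separable. We use two standard facts.

- $(F_1)$ Let $B\subset\mathbb U$ be compact. Let $f:B\to\mathbb R$ be a *Katětov function*, meaning that $|f(u)-f(u')|\le d(u,u')\le f(u)+f(u')$ for all $u,u'\in B$. Then $f=d(s,\cdot)$ on $B$ for some $s\in\mathbb U$. This is compact injectivity; see [13].
- $(F_2)$ The Lipschitz-free space $\mathbb X$ over $\mathbb U$ is a separable Banach space. It contains $\mathbb U$ isometrically, with the base point at $0$, and the span of $\mathbb U$ is dense. Each 1-Lipschitz $g:\mathbb U\to\mathbb R$ defines a functional on $\mathbb X$ of norm at most one through $\langle g,u\rangle=g(u)-g(0)$ for $u\in\mathbb U$. See [14].

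**Theorem 2.** *Let $2/3\le\delta<1$ and $N=2^{\lfloor(\kappa-1)/16\rfloor}$. Let $k\ge1$ be an integer and $\gamma>0$. For every algorithm on $\mathbb X$ started at $x_0=0$, there is a map $G:\mathbb X\to\mathbb X$ with the following properties. It satisfies $(H_1)$ with $A=I$, and $\|G(0)\|=1$. With probability at least $1-\gamma$, every point $z$ selected in the first $kN$ rounds satisfies*

$$\|G(z)\|\ge4^{-k}.\tag{12}$$

By Theorem 1, this $G$ has exactly one zero.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. Distances are defined recursively through transport norms, an idea that Bravo and Cominetti [9] use for nonexpansive maps. The halving of the time interval in Lemma 3 was suggested by Kahan's logarithmic inequality for matrices with real spectrum [16].

Call a map $\Psi:Z\subset\mathbb X\to\mathbb U$ *tight* if, for all $z,z'\in Z$,

$$d(\Psi z,\Psi z')=\delta\big(\|z-z'\|+\|(z-\Psi z)-(z'-\Psi z')\|\big).\tag{13}$$

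A tight map is injective and $(\kappa-1)$-Lipschitz. Moreover, $G=I-\Psi$ satisfies (4) with $A=I$.

**Lemma 2.** *Let $\Psi$ be tight on a nonempty compact set $Z$, and let $B\subset\mathbb U$ be a compact set containing $\Psi(Z)$. Then $\Psi$ has a tight extension to $\mathbb X$ such that*

$$d(\Psi x,u)=\min_{p\in\Psi(Z)}\big(d(\Psi x,p)+d(p,u)\big)\qquad(x\in\mathbb X,\ u\in B).\tag{14}$$

**Proof.** We first add one point $x\notin Z$. For $s\in\mathbb U$, $z\in Z$ and $u\in B$, put

$$c_s(z)=\delta\big(\|x-z\|+\|(x-s)-(z-\Psi z)\|\big),\qquad f_s(u)=\min_{z\in Z}\big(c_s(z)+d(\Psi z,u)\big).$$

By (13) and the triangle inequality,

$$|c_s(z)-c_s(z')|\le d(\Psi z,\Psi z')\le c_s(z)+c_s(z').$$

Hence $f_s$ is a Katětov function and $f_s(\Psi z)=c_s(z)$. Also, $\sup_B|f_s-f_{s'}|\le\delta\, d(s,s')$.

Any two Katětov functions $f,f'$ on $B$ satisfy

$$|f(u)-f'(u)|\le\sup_B|f-f'|\le f(u)+f'(u)\qquad(u\in B),\tag{15}$$

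because $|f-d(u,\cdot)|\le f(u)$ on $B$, and likewise for $f'$.

Start with any $s_0\in\mathbb U$. Given $s_i$, let $\lambda_i=\sup_B|f_{s_i}-d(s_i,\cdot)|$. By (15), assigning the value $\lambda_i$ to $s_i$ extends $f_{s_i}$ consistently to a Katětov function on $B\cup\{s_i\}$. Thus $(F_1)$ provides $s_{i+1}$ with

$$d(s_{i+1},\cdot)=f_{s_i}\text{ on }B,\qquad d(s_{i+1},s_i)=\lambda_i.$$

It follows that $\lambda_{i+1}\le\delta\lambda_i$. So $s_i$ converges to a point $s$ with $d(s,\cdot)=f_s$ on $B$. Setting $\Psi x=s$ preserves (13) and gives (14) at $x$.

Now add the points of a dense sequence in $\mathbb X$ one at a time. At each step, enlarge $Z$ and $B$ by the new point and its image. By induction and the triangle inequality, (14) holds for the original $Z$ and $B$ at every added point. Finally, extend $\Psi$ by continuity, which preserves (13) and (14). □

We now construct the example for a given algorithm. Let

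$$n=kN,\qquad \eta=\frac{1-\delta}{\delta}=\frac2{\kappa-1}\le\frac12,\qquad \xi=\frac{4^{-k}}{16N}.$$

Choose $e\in\mathbb U$ with $d(e,0)=1$. Let $Z_0=\{0\}$ and $B_{-1}=\{0\}$. By Lemma 2, there is a tight map $\Psi_0$ on $\mathbb X$ with $\Psi_0(0)=e$. For $t=0,\dots,n-1$, proceed as follows.

1. Run the algorithm on $I-\Psi_t$. Choose a compact set $Z_{t+1}\supset Z_t$ that contains all points of round $t+1$ with probability at least $1-\gamma/n$. This is possible because Borel probability measures on Polish spaces are inner regular with respect to compact sets.
2. Choose a compact set $B_t\subset\mathbb U$ containing $B_{t-1}\cup\Psi_t(Z_t)$, such that every point of $Z_{t+1}$ is at distance less than $\xi$ from $\operatorname{span}B_t$. By $(F_2)$, it suffices to add finitely many points.
3. Let $\Psi_{t+1}$ be the extension of $\Psi_t|_{Z_t}$ given by Lemma 2 with $B=B_t$.

Put $\Psi=\Psi_n$ and $G=I-\Psi$, so that $\Psi=\Psi_t$ on $Z_t$.

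Suppose that the first $t$ rounds of the run on $G$ stay in $Z_t$. By Lemma 1, the run on $I-\Psi_t$ with the same random choices receives the same information. It therefore selects the same points in round $t+1$. By induction and a union bound, the first $n$ rounds on $G$ stay in $Z_n$ with probability at least $1-\gamma$. It remains to prove (12) for all $z\in Z_n$.

For $0\le t\le n$, write

$$M_t=\Psi(Z_t),\qquad Y_t=\operatorname{span}B_t,\qquad r_t=d(\cdot,B_t),$$

where $B_n=B_{n-1}\cup M_n$. Repeated use of (14) gives

$$d(s,u)=\min_{p\in M_t}\big(d(s,p)+d(p,u)\big)\qquad(s\in M_n,\ u\in B_t).\tag{16}$$

In particular, $r_t(s)=d(s,M_t)$ for $s\in M_n$.

For $p=\Psi z\in M_n$, choose $a(p)$ within $\xi$ of $z$, in such a way that $a(e)=0$ and $a(M_{t+1})\subset Y_t$ for all $t<n$. By (13),

$$\|a(s)-a(p)\|+\|s-p-(a(s)-a(p))\|\le(1+\eta)d(s,p)+4\xi.\tag{17}$$

The next lemma is the key estimate. It shows that doubling the number of rounds adds only $4\eta$ to the ratio between the new part of a query and the new part of its answer.

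**Lemma 3.** *Let $\ell,t\ge0$ be integers with $t+2^\ell\le n$. Then, for $s\in M_{t+2^\ell}$,*

$$\operatorname{dist}(a(s),Y_t)\le4\ell\eta\,r_t(s)+16(2^\ell-1)\xi.\tag{18}$$

**Proof.** For $\ell=0$, the left side vanishes. Assume (18) for some $\ell$ and all admissible $t$. Put $\vartheta=4\ell\eta$ and $\zeta=16(2^\ell-1)\xi$. Let $t'=t+2^\ell$ and $s\in M_{t'+2^\ell}$, and write

$$r=r_t,\qquad R=r(s),\qquad\rho=r_{t'}(s),\qquad\beta=\eta R+4\xi.$$

*Step 1: intermediate points.* For $\mu\in[0,1]$, let

$$\varphi(\mu)=\min_{p\in M_{t'}}\big(d(s,p)+\mu r(p)\big).$$

Choose a minimizer $p_\mu$ and put $\tau_\mu=r(p_\mu)$. We have $\varphi(0)=\rho$, $\varphi(1)=R$ and $d(s,p_\mu)\le R$. We may take $p_1\in M_t$.

The function $\varphi$ is concave and Lipschitz, and $\tau_\mu$ is a supergradient at $\mu$. Hence $\tau_\mu$ is nonincreasing in $\mu$, and $\int_\mu^1\tau_\lambda\,d\lambda=R-\varphi(\mu)$. For $\tau\ge0$, define

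$$\Gamma(\tau)=\int_0^1\min(\tau,\tau_\mu)\,d\mu=\min_{0\le\mu\le1}\big(\mu\tau+R-\varphi(\mu)\big).\tag{19}$$

The two expressions agree, as one sees by splitting the integral where $\tau_\mu$ crosses $\tau$. The function $\Gamma$ is nondecreasing and 1-Lipschitz, with $\Gamma(0)=0$. By the second expression,

$$\Gamma(r(p))\ge R-d(s,p)\quad(p\in M_{t'}),\qquad\text{with equality at every }p_\mu.\tag{20}$$

*Step 2: norming functions.* Say that a 1-Lipschitz function $g$ on $\mathbb U$ *norms* $p_\mu$ if $g(s)-g(p_\mu)=d(s,p_\mu)$. Apply such a $g$ to the second term of (17). This gives

$$\|a(s)-a(p_\mu)\|-\beta\le\langle g,a(s)-a(p_\mu)\rangle\le\|a(s)-a(p_\mu)\|.\tag{21}$$

For a 1-Lipschitz function $\chi\ge\Gamma$ on $[0,\infty)$, put

$$g_\chi(u)=\min_{u'\in B_{t'}}\big(\chi(r(u'))+d(u,u')\big).$$

This function is 1-Lipschitz and equals $\chi\circ r$ on $B_{t'}$. By (16), the minimum for $u=s$ may be taken over $M_{t'}$, so (20) gives $g_\chi(s)\ge R$. If $\chi(\tau_\mu)=\Gamma(\tau_\mu)$, then $g_\chi(s)=R$ and $g_\chi$ norms $p_\mu$.

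*Step 3: the first half of the rounds.* Fix $\mu$, and let

$$\chi_1(\tau)=\Gamma(\max(\tau,\tau_\mu)),\qquad\chi_2(\tau)=\chi_1(\tau)+\tau_\mu-\min(\tau,\tau_\mu).$$

Both functions are 1-Lipschitz, dominate $\Gamma$, and equal $\Gamma$ on $[\tau_\mu,\infty)$. Since $\tau_0\ge\tau_\mu$, each of $g_{\chi_1}$ and $g_{\chi_2}$ norms both $p_\mu$ and $p_0$. By (21),

$$|\langle g_{\chi_1}-g_{\chi_2},a(s)-a(p)\rangle|\le\beta\qquad\text{for }p\in\{p_\mu,p_0\}.$$

On $B_{t'}$, the difference $g_{\chi_1}-g_{\chi_2}$ equals $\min(r,\tau_\mu)$ up to a constant. Since $a(p_0),a(p_\mu)\in Y_{t'}$, subtraction gives

$$\langle\min(r,\tau_\mu),a(p_0)\rangle\le\langle\min(r,\tau_\mu),a(p_\mu)\rangle+2\beta\le\vartheta\tau_\mu+\zeta+2\beta.$$

The last inequality uses the induction hypothesis for $p_\mu$, and the fact that $\min(r,\tau_\mu)$ is 1-Lipschitz and vanishes on $B_t$. Integrating over $\mu$, we obtain

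$$\langle\Gamma\circ r,a(p_0)\rangle\le\vartheta(R-\rho)+\zeta+2\beta.\tag{22}$$

*Step 4: the second half of the rounds.* The function $r_{t'}$ norms $p_0$ and vanishes on $B_{t'}$. By (21) and the induction hypothesis at $t'$,

$$\|a(s)-a(p_0)\|\le\vartheta\rho+\zeta+\beta.\tag{23}$$

Finally, $g_\Gamma$ norms $p_1$ and vanishes on $B_t$, while $a(p_1)\in Y_t$. By (21)–(23),

$$\begin{aligned}
\operatorname{dist}(a(s),Y_t)&\le\|a(s)-a(p_1)\|\le\beta+\langle g_\Gamma,a(s)\rangle\\
&\le\beta+\|a(s)-a(p_0)\|+\langle\Gamma\circ r,a(p_0)\rangle\\
&\le\vartheta R+2\zeta+4\beta\\
&=(\vartheta+4\eta)R+2\zeta+16\xi.
\end{aligned}$$

This is (18) for $\ell+1$. □

**Proof of Theorem 2.** Let $\ell=\lfloor(\kappa-1)/16\rfloor$, so that $N=2^\ell$ and $4\ell\eta\le1/2$. Take $z\in Z_n$, and put

$$s=\Psi z,\qquad \omega=\|G(z)\|+16N\xi,\qquad R_i=r_{iN}(s)\quad(0\le i\le k).$$

Then $R_k=0$. For $i<k$, let $p=\Psi z'$ be a point of $M_{(i+1)N}$ nearest to $s$. By (13), $\|z-z'\|\le\frac32R_{i+1}$. Also, $r_{iN}(p)\le R_i+R_{i+1}$. Lemma 3 gives

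$$\begin{aligned}
R_i=\langle r_{iN},s\rangle&\le\|s-z\|+\|z-z'\|+\xi+\operatorname{dist}(a(p),Y_{iN})\\
&\le\omega+\tfrac32R_{i+1}+\tfrac12(R_i+R_{i+1}).
\end{aligned}$$

Thus $R_i\le2\omega+4R_{i+1}$, and so $R_0\le\frac23(4^k-1)\omega$.

Since $M_0=\{e\}$ and $0\in B_0$, identity (16) gives $\|s\|=1+R_0$. By (13), $\|z\|\le\frac32R_0$. Hence $\|G(z)\|\ge1-\frac12R_0$, and

$$1\le\omega+\tfrac12R_0\le\frac{4^k+2}3\,\omega\le\frac{4^k}2\,\omega.$$

Since $\omega=\|G(z)\|+4^{-k}$, this proves (12). □

**Corollary 1.** *Let $2/3\le\delta<1$ and $0<\varepsilon\le1/16$. Consider all $G:\mathbb X\to\mathbb X$ satisfying $(H_1)$ with $A=I$. Let $n(\delta,\varepsilon)$ be the least number of rounds in which one algorithm achieves $\|G(z)\|\le\varepsilon\|G(0)\|$ with probability at least $1/2$ for every such $G$. Then*

$$2^{\lfloor(\kappa-1)/16\rfloor-1}\log_4\frac1\varepsilon\ \le\ n(\delta,\varepsilon)\ \le\ \Big\lceil2^{18\kappa+8}\ln\frac2\varepsilon\Big\rceil.$$

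**Proof.** For the lower bound, apply Theorem 2 with $\gamma=1/4$ and $k=\lceil\log_4(1/\varepsilon)\rceil-1$. Then $4^{-k}>\varepsilon$ and $k\ge\frac12\log_4(1/\varepsilon)$. The upper bound is Remark 1(i). □

**Remark 2.** The operator $A$ in the lower bound can be taken to be the Steffensen operator $A_0$ of (2). On $\mathbb X\oplus_1\mathbb X$, let $\tilde G(x,y)=(y,G(x))$ and $A(x,y)=(y,x)$. Then $(H_1)$ holds for $\tilde G$ and $A$. For $u_0=\tilde G(0)$, we have $\tilde G(u_0)-\tilde G(0)=Au_0$, so the rule of Lemma 1 gives $[u_0,0;\tilde G]=A$. Each evaluation of $\tilde G$ amounts to one evaluation of $G$, and Theorem 2 carries over.

## 4. Special Cases and Applications

In smoother spaces, unequal weights make method (5) faster than Theorem 2 permits in $\mathbb X$. Assume:

- $(H_4)$ There are $p\in(1,2]$ and $S\ge1$ such that $\|a+c\|+\|a-c\|\le2+2S\|c\|^p$ for all $a,c\in\mathbb E$ with $\|a\|=1$.

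This holds in $L^r$, $1<r<\infty$, with $p=\min(r,2)$ and $S$ depending only on $r$ [17].

**Proposition 1.** *Assume $(H_1)$, $(H_2)$ and $(H_4)$. Let $M=\lceil42(4S\kappa)^{1/p}\rceil$ and $m=2M$. Define the weights by $\theta_j=1-\theta_{m-j}=\frac12(j/M)^p$ for $0\le j\le M$. Then $(H_3)$ holds. Hence method (5) reaches $\|H(x_n)\|\le\varepsilon b$ within $\exp(O((S\kappa)^{1/p}))\ln(2/\varepsilon)$ steps, for $0<\varepsilon<1$.*

**Proof.** Let $\bar j=\min(j,m-j)$. By the mean value theorem,

$$\alpha_i\le M^{-p}(\bar j+1+|i-j|)^{p-1}\le M^{-p}(\bar j+1)^{p-1}(1+|i-j|).$$

Therefore

$$\sum_i\alpha_i2^{-|i-j|}\le7M^{-p}(\bar j+1)^{p-1}.\tag{24}$$

If $\bar j=0$, take $L_j=\kappa$. This is admissible by (6), (24) and $M^p\ge21\kappa$.

Now let $\bar j\ge1$. We may assume that $w=v-h\neq0$. Put $a=w/\|w\|$ and $c=(v-\theta_jw)/\|w\|$. If $f$ is a norming functional of $a$, then $(H_4)$ gives $\|a+u\|\le1+f(u)+2S\|u\|^p$ for every $u$. By (4),

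$$\frac1\delta\le\|\theta_ja+c\|+\|(1-\theta_j)a-c\|\le1+4S\|c\|^p\min(\theta_j,1-\theta_j)^{1-p}.$$

Since $\delta/(1-\delta)\le\kappa/2$, this and (6) give the first inequality of $(H_3)$ with

$$L_j=\min\big\{\kappa,\ (4S\kappa)^{1/p}(M/\bar j)^{p-1}\big\}.$$

By (24), $L_j\sum_i\alpha_i2^{-|i-j|}\le14(4S\kappa)^{1/p}/M\le1/3$. The step count follows from (9). □

The following example shows that the threshold and the radius in Theorem 1 are optimal, even with a single $P$.

**Example 1.** For $0<\delta\le1$, consider the scalar function

$$G(x)=\min\Big\{x,\ \frac{1-\delta}{1+\delta}\,x\Big\}-1,\qquad x_0=0.$$

Here $u_0=-1$, $A_0=1$ and $b=1$. Condition (3) holds with $P=1/(1+\delta)$.

- For $\delta<1$, the only solution is $x^*=\kappa$. So the radius $\kappa b$ in $(H_2)$ cannot be reduced.
- For $\delta=1$, there is no solution. So no method can extend the range $\delta<1$.
- For $\delta=1/2$, the first substep of (2) gives $y_0=1$. Special Case 1 of [1] must then invert
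$$[y_0,x_0;G]+[u_0,y_0;G]-[u_0,x_0;G]=\tfrac13+\tfrac23-1=0.$$
That scheme breaks down in its first step, whereas (5) converges by Theorem 1.

## 5. Conclusions

The hypothesis that divided differences stay within $\delta$ of an unknown operator supports a linearly convergent method exactly when $\delta<1$. One frozen divided difference and a ball of the optimal radius $\kappa b$ suffice.

Under Hilding's form of the hypothesis, the worst-case cost over Banach spaces is $\exp(\Theta(1/(1-\delta)))\log(1/\varepsilon)$ as $\delta\to1$. Further divided differences, higher-order substeps, memory, randomization and parallel evaluations cannot lower the order of this exponent.

Method (5) is designed to match that order, and its constants are not tuned for computation. We have not determined the best constant in the exponent or whether Proposition 1 is sharp. It also remains open whether the lower bound holds when one operator $P$ serves for all pairs of points.
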